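\documentclass{article}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Cand}{\mathsf{Candidates}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Outliers Ruin Collaboration, but Only Computationally}
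\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study collaborative PAC learning from $n$ users, some of whom are outliers, and count the samples that the truthful users must supply. With unlimited computation, we show that they pay an $O(\ln n)$ overhead over learning a single distribution, however many adversaries there are. With $Q$ calls to an empirical risk minimizer, a constant fraction of outliers and VC-dimension proportional to $n$, the optimal overhead is $\Theta(\ln n+n/\ln Q)$. An oracle-efficient learner therefore saves only a logarithmic factor over not collaborating at all. The same tradeoff holds for the total sample complexity when the users follow two labeling functions.

If one-way functions exist, polynomial-time learners need overhead $n^{1-\gamma}$, for any constant $\gamma>0$, on a class whose consistency problem is in polynomial time. This answers a question of Deng and Qiao. Conversely, if infinitely-often one-way functions do not exist, overhead $n^{\gamma}$ is attainable on average over any efficient generator of instances.
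\end{abstract}

\section{Introduction}
Suppose that $n$ hospitals want diagnostic classifiers, each accurate on its own patients. Labeled cases are expensive, so the hospitals agree to pool them. If all of them label by the same rule, the savings are large: the whole group needs only $O(\ln n)$ times as many cases as a single hospital~\cite{BHPQ}. This ratio is called the \emph{overhead}. Without collaboration it is $n$.

Now suppose that some hospitals use a different diagnostic convention, or fabricate their records. Qiao~\cite{Qiao} showed that with $\eta n$ adversarial users the overhead becomes $\Theta(\eta n+\ln n)$. Deng and Qiao~\cite{DQ} showed that with $k$ labeling rules and no adversaries it is $O(k\ln n)$. Both algorithms search over exponentially many groupings of the users. Qiao conjectured that efficient learners must have nearly linear overhead. Deng and Qiao proved that their search problem is NP-hard, and asked for a hardness result that applies to all learners.

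Two things thus remain unclear. First, the $\Omega(\eta n)$ lower bound counts records requested from the \emph{adversaries}. Fabricated records cost the honest hospitals nothing, so the bound does not say whether those hospitals lose anything. Second, the known hardness results concern particular algorithms, and an improper learner might never need to group the users. We address both points by asking: \emph{how much do the truthful users pay for the outliers, and how does the price depend on computation?}

\subsection{Model and Preliminaries}
We use the model of~\cite{Qiao}. There is a class $\F$ of binary functions on $\X$ with VC-dimension at most $d$, and there are $n\ge2$ user oracles $\O_1,\ldots,\O_n$ that return labeled examples. A set $H\subseteq[n]$ is \emph{truthful} if there are $f^*\in\F$ and distributions $\D_i$ such that each call to $\O_i$, $i\in H$, returns $(x,f^*(x))$ with $x\sim\D_i$ independent of the past. We write $\err_i(f)=\Pr_{x\sim\D_i}[f(x)\ne f^*(x)]$. Users outside $H$ answer arbitrarily. They may collude, and they see all earlier samples and coin tosses.

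\begin{definition}[Truthful overhead]
An $(\eps,\delta,\eta)$-learning algorithm outputs functions $f_1,\ldots,f_n$ such that, whenever $H$ is truthful and $|H|\ge(1-\eta)n$, with probability at least $1-\delta$ we have $\err_i(f_i)<\eps$ for all $i\in H$. Its \emph{truthful cost} is the expected number of calls to users in $H$. Its \emph{truthful overhead} is its worst-case truthful cost at $\eps=\delta=0.1$, divided by $d$.
\end{definition}

\begin{definition}[$k$ labeling functions~\cite{DQ}]
An instance has $k$ labeling functions if $[n]$ is partitioned into at most $k$ unknown truthful sets. Here all $n$ classifiers must have error below $\eps$ with probability at least $1-\delta$. The \emph{overhead} is the worst-case expected number of calls to all users at $\eps=\delta=0.1$, divided by $d$.
\end{definition}

A \emph{consistency oracle} maps a dataset to a member of $\F$ that fits it, or to $\bot$ if there is none. An \emph{ERM oracle} is stronger: it always returns a member with the fewest errors on the dataset.

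\begin{definition}[$Q$-call algorithm]
A $Q$-call algorithm knows $\X$ and the numerical parameters, and accesses $\F$ only through at most $Q$ oracle calls. It must work for every class of VC-dimension at most $d$ and every valid oracle. Its other computation is unrestricted, and its outputs need not lie in $\F$.
\end{definition}

We use Hanneke's learner $\cL$ for a single realizable distribution~\cite{Hanneke}. Given $m$ examples, it makes $\mathrm{poly}(m)$ calls to a consistency oracle, and for every $\delta'\in(0,1)$ its error is $O((d+\ln(1/\delta'))/m)$ with probability at least $1-\delta'$. Integrating this tail shows that its expected error is $O(d/m)$.

\subsection{Our Results}
\paragraph{Information-theoretically, outliers are free.}
In Section~\ref{sec:upper} we give an algorithm under which every truthful set of size $h$ supplies
\[O\left(\frac{d\ln(2h)+h\ln(n/\delta)}{\eps}\right)\]
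samples in expectation. The algorithm does not know $h$, and the other users may form an overwhelming majority. They appear in the bound only through the $n$ inside a logarithm.

\paragraph{Computationally, outliers do ruin collaboration.}
In Section~\ref{sec:lower} we determine the tradeoff between samples and oracle calls. For constant $\eta\in(0,1)$, $n\le d=O(n)$ and $Q\ge33n^3$, the optimal truthful overhead of $Q$-call algorithms is
\[\Theta\left(\ln n+\frac{n}{\ln Q}\right).\]
The same formula gives the optimal overhead for two labeling functions. Thus polynomially many calls give $\Theta(n/\ln n)$, and the statistically optimal overhead takes $2^{\Theta(n/\ln n)}$ calls. The lower bound allows an ERM oracle, and its outliers merely flip their labels. For $k$ labeling functions and polynomially many consistency calls, the optimal overhead is $\Theta(n\ln k/\ln n)$.

This establishes the nearly linear barrier that Qiao anticipated, under two cost measures. His conjecture in its literal form also counts the adversaries' samples; we return to it in Section~\ref{sec:discussion}.

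\paragraph{In polynomial time, the answer depends on one-way functions.}
Section~\ref{sec:crypto} removes the oracle. If one-way functions exist, then for every $\gamma>0$ there is a class with a polynomial-time consistency algorithm on which two labeling functions force every polynomial-time learner to have truthful overhead $\Omega(n^{1-\gamma})$. On this class the overhead is $O(\ln n)$ if either the outliers or the time bound are removed. The assumption is essentially necessary for hardness on efficiently generated instances: without infinitely-often one-way functions, overhead $O(n^\gamma)$ is attainable. We also prove the truthful-cost lower bound for parities, under an assumption on noisy linear equations.

\section{Related Work}
Collaborative PAC learning was introduced by Blum, Haghtalab, Procaccia and Qiao~\cite{BHPQ}. They proved that the overhead without outliers is $\Theta(\ln n)$ when $d=\Theta(n)$; see also~\cite{CZZ,NZ} and \cite[Section~4]{Qiao}. The outer loop of our algorithm, which proposes classifiers, tests them and retires satisfied users, is theirs.

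Closest to our work are~\cite{Qiao} and~\cite{DQ}. Once the adversaries form a tenth of the remaining users, Qiao's algorithm learns for each user separately, so its truthful overhead can be of order $\eta n$. Deng and Qiao allow each user's labels to be only approximately realizable, but do not allow adversaries. Their NP-hardness result covers ERM over an augmented class and learners that output at most $k$ members of $\F$. They note that their hard distributions are easy for improper learners, and pose hardness for general learners as an open problem. They also give efficient learners for identical marginals and for classes in which every inconsistency is witnessed by two examples. Our lower bounds show that some such restriction is needed.

Guarantees for an unknown honest coalition were studied in online learning by Awerbuch and Kleinberg~\cite{AK} and by Christiano~\cite{Christiano}. We borrow from Christiano the idea of experts that advise only a subset of the users. These are specialists in the sense of~\cite{FSSW}, and our weight update is Blum's~\cite{Blum}. Christiano works with a fixed finite set of experts, whereas a VC class need not be learnable online at all. We instead train the experts on random groups of users, and the number of groups controls the tradeoff.

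Computational limits on sample complexity go back to~\cite{DGR,Servedio}. Pseudorandomness has been combined with codes to obtain hardness of robust learning in~\cite{DNV}, and with erasure list decoding in~\cite{BHMS}. Our construction uses these ingredients. Its new feature is that the unknown partition of the users acts as a one-time pad on the codeword. Hiding a good hypothesis from an optimization oracle is also a known strategy~\cite{HK,DP}. We carry it out using Montgomery-Smith's analysis of Rademacher sums~\cite{MS}. Our converse follows the tradition of learning by inverting a sampler~\cite{ILevin,BFKL,HN}.

\section{An Iterative Algorithm with Specialists}\label{sec:upper}
The algorithm has a parameter $P$, either an integer at least $n$ or $\infty$, which limits its computation. Let
\[B=\left\lceil\frac{2500\ln(2n/\delta)}{\eps}\right\rceil.\]
Choose $m\ge B$ with $m=O((d+\ln(n/\delta))/\eps)$ such that $\cL$, given $m$ examples from a realizable distribution,
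\begin{enumerate}
\item[(L1)] has expected error at most $\eps/1000$, and
\item[(L2)] has error below $\eps$ with probability at least $1-\delta/(2n)$.
\end{enumerate}
On data that cannot be fitted, $\cL$ may return any function. For constant $\eps$, a single call to the consistency oracle can serve as $\cL$~\cite{BEHW}.

\subsection{Algorithm}
Algorithm~\ref{alg:main} keeps a set $G$ of active users and a group size $s$, which is halved in every round. The subroutine $\Cand$ trains one expert on each of many random groups of $s$ users. All experts share the same data, so a user supplies only $O(m/s)$ samples.

Most experts may be corrupted, and there may be too many for a user to validate alone. The users therefore validate them together. An expert votes only for members of its own group, and it carries a single weight that all of them update.

\begin{algorithm}[H]
\caption{Collaborative Learning with Specialists}\label{alg:main}
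$G\gets[n]$; $s_0\gets$ the largest power of two that is at most $\min\{n,m/B\}$\;
\For{$s=s_0,s_0/2,\ldots,1$}{
 \If{$|G|\ge s$}{
  $(g_i)_{i\in G}\gets\Cand(G,s)$\;
  \For{$i\in G$}{
   Test $g_i$ on $B$ fresh samples from $\O_i$\;
   \lIf{the empirical error is at most $3\eps/4$}{set $f_i\gets g_i$ and remove $i$ from $G$}
  }
 }
}
\lFor{$i\in G$}{$f_i\gets\cL(m\text{ fresh samples from }\O_i)$}
\Return $f_1,\ldots,f_n$\;
\end{algorithm}

\begin{algorithm}[H]
\caption{$\Cand(G,s)$}\label{alg:cand}
$R\gets32n\min\{P,n^s\}$\;
Draw a list of $\lceil6m/s\rceil$ samples from each user in $G$\;
\For{$e=1,\ldots,R$}{
 $S_e\gets$ a uniformly random $s$-subset of $G$; $w_e\gets1$; rewind all lists\;
 Repeat $m$ times: pick $i\in S_e$ uniformly and read the next sample of list $i$\;
 $\phi_e\gets\cL(\text{these }m\text{ samples})$, or the constant $0$ if a list ran out\;
}
\For{$\tau=1,\ldots,B$}{
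 \For{$i\in G$}{
  $g_{i,\tau}\gets$ the $w$-weighted majority of the experts $\phi_e$ with $i\in S_e$ (ties give $0$)\;
  Draw $(x,y)$ from $\O_i$\;
  \If{$g_{i,\tau}(x)\ne y$}{
   For each $e$ with $i\in S_e$, multiply $w_e$ by $3/2$ if $\phi_e(x)=y$, and by $1/2$ otherwise\;
  }
 }
}
\Return $g_i=g_{i,\tau_i}$ for each $i\in G$, with $\tau_i$ uniform in $[B]$\;
\end{algorithm}

\subsection{Analysis of the Subroutine}
Fix a truthful set $H$ of size $h\ge1$ and put $a=n-h$. We condition on the history before a round, and write $U=G\cap H$ and $u=|U|$. Assume that $u\ge s$. Call expert $e$ \emph{clean} if $S_e\subseteq U$, and let $N_i$ count the clean experts whose group contains $i$. Set
\[p=\binom us\Big/\binom{|G|}s,\qquad \mu=\frac{Rps}{u}.\]
The expected number of clean experts is $Rp$, and $\E N_i=\mu$ for $i\in U$.

\begin{lemma}\label{lem:cand}
If $m\ge sB$ and (L1) holds, then
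\[\E\sum_{i\in U}N_i\,\err_i(g_i)\le\frac{3}{250}\,\eps\mu u.\]
This also holds if $S_1,\ldots,S_R$ are replaced by a list of all $s$-subsets of $G$. In that variant $N_i=\mu$, so $\E\sum_{i\in U}\err_i(g_i)\le\eps u$.
\end{lemma}

The proof rests on a mistake bound that holds whatever the adversaries do. In the voting loop, let $M_i$ be the number of mistakes made on user $i$. Let $Z_e$ be the number of samples in that loop that come from members of $S_e$ and are misclassified by $\phi_e$.

\begin{claim}\label{claim:weights}
For every $e$, we have $\sum_{i\in S_e}M_i\le3(\ln R+Z_e)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:weights}]
At an update, the wrong voters have at least as much weight as the correct ones. Hence the total weight never increases, and $w_e\le R$ throughout. With $M=\sum_{i\in S_e}M_i$, the final value of $w_e$ is at least $(3/2)^M3^{-Z_e}$. Taking logarithms gives $M\le(\ln R+Z_e\ln3)/\ln(3/2)$.
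\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cand}]
Condition on the groups, and let $e$ be clean. If the lists were infinite, its training set would consist of $m$ independent examples from the uniform mixture of the $\D_i$, $i\in S_e$. The number of reads from one list is binomial with mean $m/s$. Such a variable reaches $t\ge6m/s$ with probability at most $2^{-t}$, so some list runs out with probability at most $n2^{-B}\le\eps/1000$. By (L1), the expected error of $\phi_e$ on the mixture is at most $\eps/500$. The voting samples are fresh, so $\E Z_e\le Bs\eps/500$.

In both variants, $\ln R\le5s\ln(2n)\le Bs\eps/500$. Each $g_{i,\tau}$ is determined before the sample on which it is evaluated, and $N_i$ is determined before voting starts. Therefore $\E[N_iM_i]=B\,\E[N_i\err_i(g_i)]$ for $i\in U$. By Claim~\ref{claim:weights},
\[B\,\E\sum_{i\in U}N_i\err_i(g_i)=\E\sum_{e\text{ clean}}\sum_{i\in S_e}M_i\le Rp\cdot\frac{3Bs\eps}{250}.\]
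Substituting $Rps=\mu u$ finishes the proof.
\end{proof}

The next lemma shows that a round retires most truthful users, provided that enough of them are active. Define
\[\theta(s)=2s+\frac{2a}{P^{1/s}-1},\]
where the second term is $0$ for $P=\infty$. By Chernoff bounds, the test accepts a classifier of error at least $\eps$, or rejects one of error at most $\eps/2$, with probability at most
\begin{equation}\label{eq:test}
e^{-\eps B/32}\le\min\{0.01,\ \delta/(2n^2)\}.
\end{equation}

\begin{lemma}\label{lem:round}
If $u\ge\theta(s)$, then in expectation at most $u/4$ members of $U$ remain active after the round.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Since $|G|\le u+a$ and $u\ge\theta(s)\ge2s$,
\[p\ge\prod_{j=0}^{s-1}\frac{u-j}{u+a-j}\ge\left(1+\frac{2a}u\right)^{-s}\ge\frac1P.\]
Also $p\ge n^{-s}$, so $\mu\ge32$. As $N_i$ is binomial, $\Pr[N_i<\mu/2]\le e^{-\mu/8}\le e^{-4}$. We have
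\[\Ind{\err_i(g_i)>\eps/2}\le\Ind{N_i<\mu/2}+\frac{4N_i\err_i(g_i)}{\eps\mu}.\]
By Lemma~\ref{lem:cand} and~\eqref{eq:test}, the expected number of survivors is at most $(e^{-4}+0.048+0.01)u\le u/4$.
\end{proof}

\subsection{Correctness and Sample Complexity}
The cost of limited computation is governed by the entropy of the truthful set,
\[\Ent(n,h)=h\ln\frac nh+a\ln\frac na,\qquad a=n-h,\]
where the second term is $0$ if $a=0$.

\begin{theorem}\label{thm:upper}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} gives error below $\eps$ to every user that belongs to a truthful set. It runs $\cL$ at most $33n^2P$ times and takes $O((d+\ln(n/\delta))/\eps)$ samples from any one user. Every truthful set of size $h$ has truthful cost
\[O\left(\frac d\eps\left(\ln(2h)+\frac{\Ent(n,h)}{\ln P}\right)+\frac{h\ln(n/\delta)}\eps\right).\]
\end{theorem}

The bound holds for all truthful sets at once. Summing it over a partition, and using $\Ent(n,h)\le h\ln(en/h)$ and concavity, bounds the total cost for $k\le n$ labeling functions by
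\begin{equation}\label{eq:k}
O\left(\frac d\eps\left(k\ln\frac{en}k+\frac{n\ln(ek)}{\ln P}\right)+\frac{n\ln(n/\delta)}\eps\right).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $\log_2n+1\le n$ rounds, which gives the bound on runs of $\cL$. There are at most $n^2$ tests and $n$ final runs of $\cL$, so correctness follows from~\eqref{eq:test}, (L2) and a union bound. In a round with group size $s$, an active user supplies at most $\lceil6m/s\rceil+2B\le9m/s$ samples. No user therefore supplies more than $19m$ in total.

Let $s_r=s_0/2^r$, and let $\ell$ satisfy $s_\ell=1$. Let $u_r$ be the number of active members of $H$ before round $r$, where ``round $\ell+1$'' is the final loop. With $c_r=\E u_r/s_r$, the truthful cost is at most $9m\sum_{r=0}^{\ell+1}c_r$. Lemma~\ref{lem:round} gives
\[\E u_{r+1}\le\frac{\E u_r}4+\min\{h,\theta(s_r)\},\qquad\text{so}\qquad c_{r+1}\le\frac{c_r}2+\frac{2\min\{h,\theta(s_r)\}}{s_r}.\]
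Summing over $r$ yields
\begin{equation}\label{eq:sum}
\sum_{r=0}^{\ell+1}c_r\le2c_0+4\sum_{r=0}^\ell\min\left\{\frac h{s_r},2\right\}+8\sum_{r=0}^\ell\frac1{s_r}\min\left\{h,\frac a{P^{1/s_r}-1}\right\}.
\end{equation}
The choice of $s_0$ gives $mc_0\le2m+2hB$. The middle sum is $O(\ln(2h))$.

The last sum vanishes if $P=\infty$. Otherwise put $x_r=(\ln P)/s_r$ and $\psi(x)=\min\{h,a/(e^x-1)\}$, so that this sum equals $\sum_rx_r\psi(x_r)/\ln P$. The $x_r$ double and $\psi$ is nonincreasing. Hence
\[\sum_rx_r\psi(x_r)\le2\sum_r\int_{x_r/2}^{x_r}\psi\le2\int_0^\infty\psi=2\int_0^h\ln\left(1+\frac ay\right)dy=2\,\Ent(n,h).\]
By~\eqref{eq:sum}, the truthful cost is $O(m(\ln(2h)+\Ent(n,h)/\ln P)+hB)$. Since $P\ge n$, the factor multiplying $m$ is $O(h)$. Substituting the values of $m$ and $B$ proves the theorem.
\end{proof}

\section{Overhead Lower Bounds}\label{sec:lower}
We now show that the dependence on computation in Theorem~\ref{thm:upper} is unavoidable.

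\begin{theorem}\label{thm:erm}
There is a constant $C$ such that the following holds for $d\ge C\ln(nQ)$, even with an ERM oracle. If $\eta n\ge24$, every $Q$-call $(0.1,0.1,\eta)$-learning algorithm has truthful overhead $\Omega(\eta n/\ln(nQ))$. If $n\ge24$, every $Q$-call algorithm for two labeling functions has overhead $\Omega(n/\ln(nQ))$.
\end{theorem}

\begin{theorem}\label{thm:k}
Let $n\ge24$, $k\ge2$, $q=\lceil\ln(100Q)/\ln k\rceil$ and $d>100q$. With a consistency oracle, every $Q$-call algorithm for $k$ labeling functions has overhead $\Omega(n/q)$.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $Q\ge33n^3$ and $d\ge n$, with $n$ sufficiently large.
\begin{enumerate}
\item If $d=O(n)$ and $\eta\in(0,1)$ is constant, the optimal truthful overhead of $Q$-call algorithms is $\Theta(\ln n+n/\ln Q)$, with either oracle. So is the optimal overhead for two labeling functions.
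\item If $Q=n^{O(1)}$ and $2\le k\le n$, the optimal overhead for $k$ labeling functions with a consistency oracle is $\Theta(n\ln k/\ln n)$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Take a single oracle call as $\cL$ and set $P=\lfloor Q/(33n^2)\rfloor\ge n$, so that $\ln P=\Theta(\ln Q)$. The upper bounds follow from Theorem~\ref{thm:upper} and~\eqref{eq:k}. Here we use $\Ent(n,h)\le n$ and $k\ln(en/k)=O(n\ln k/\ln n)$; the latter is seen by treating $k\ge\sqrt n$ and $k<\sqrt n$ separately.

The $\Omega(\ln n)$ bound holds without outliers~\cite{BHPQ}. Theorem~\ref{thm:erm} gives $\Omega(n/\ln Q)$ unless $d<C\ln(nQ)$, in which case $n/\ln Q=O(1)$. Theorem~\ref{thm:k} gives the lower bound in the second item.
\end{proof}

\subsection{Table Instances}
All our hard instances have the same form. There are $N\ge24$ \emph{special} users, an $N\times b$ table $z$ of binary labels with $b\ge100$, and points $x_{ij}\in\X$. Special user $i$ returns $(x_{ij},z_{ij})$ for a uniform $j\in[b]$. The other users always return a dummy point $\circ$, with a label on which all of $\F$ agrees.

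Call a special user $i$ \emph{cheap} if the algorithm halts having called it at most $b/2$ times, and $f_i(x_{ij})\ne z_{ij}$ for fewer than $b/10$ values of $j$. Let $W$ be the event that at least $N/8$ users are cheap.

\begin{lemma}\label{lem:table}
\begin{enumerate}
\item[(a)] If $z$ is uniform and independent of the points $x_{ij}$, and the algorithm learns about $z$ only through samples, then $\Pr[W]\le0.001$.
\item[(b)] Let $J$ contain either all special users, or each independently with probability $1/2$. Suppose that with probability at least $0.9$ all users in $J$ get error below $0.1$, and that the expected number of calls to $J$ is at most $bN/160$. Then $\Pr[W]\ge0.75$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
For (a), condition on the points and on the run, including the indices drawn. The unseen entries of $z$ remain independent and uniform. A user called at most $b/2$ times has at least $b/2$ unseen entries, so by Hoeffding's inequality it is cheap with probability at most $e^{-0.09b}\le e^{-9}$. Markov's inequality gives $\Pr[W]\le8e^{-9}<0.001$.

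For (b), we have $|J|\ge N/4$ except with probability $e^{-N/8}<0.05$. At most $bN/16$ calls go to $J$ except with probability $0.1$, and then at most $N/8$ members of $J$ are called more than $b/2$ times. If both events hold and the algorithm succeeds, $W$ occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Let $N=n$, $b=\lfloor(d-1)/q\rfloor$ and $x_{ij}=(i,j)$. Choose $z$ uniformly, and give the users independent uniform colors in $[k]$. For each color $c$, let $f^c(i,j)$ equal $z_{ij}$ if $i$ has color $c$, and $0$ otherwise. Let $\F$ consist of these $k$ functions and all functions with at most $qb$ ones.

The VC-dimension is at most $qb+1\le d$. Indeed, on $qb+2$ points, the all-ones pattern and a pattern with one zero would require two different $f^c$ with overlapping supports.

Consider an \emph{ideal} run, cut off after $Q$ calls. Its oracle returns the indicator of the positive points if that function fits the query and has at most $qb$ ones, and returns $\bot$ otherwise. This run is independent of the colors, and Lemma~\ref{lem:table}(a) applies to it. Let the real oracle give the same answer whenever that answer is valid. An invalid answer requires more than $qb$ distinct positive points, all of one color. These points involve at least $q+1$ users, so this has probability at most $k^{-q}\le0.01/Q$ for each ideal query.

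Hence $\Pr[W]\le0.011$ in the real run. By Lemma~\ref{lem:table}(b) with $J=[n]$, the expected cost exceeds $bn/160=\Omega(nd/q)$.
\end{proof}

\subsection{Hiding the Target from an ERM Oracle}
An ERM oracle can reveal a target that is only slightly correlated with the query. We therefore need a small family of decoys that correlate at least as well. For an integer $q\ge1$ and $v\in\mathbb R^N$, let
\[\|v\|_*=\min_{v=v'+v''}\left(\|v'\|_1+\sqrt q\,\|v''\|_2\right).\]
This is a norm, and it is unchanged by flipping signs of coordinates. For uniform $\sigma\in\{\pm1\}^N$, Hoeffding's inequality applied to $v''$ gives
\begin{equation}\label{eq:tail}
\Pr\left[|\ip\sigma v|>\|v\|_*\right]\le2e^{-q/2}.
\end{equation}
The next lemma adapts the matching lower tail argument of~\cite{MS}.

\begin{lemma}\label{lem:decoy}
There is a set $\cC\subseteq\{\pm1\}^N$ with $\ln|\cC|=O(q+\ln N)$ such that $\max_{c\in\cC}\ip cv\ge\|v\|_*$ for every $v\in\mathbb R^N$.
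\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
Fix $v$. We first find $\xi$ with $\|\xi\|_\infty\le1$, $\|\xi\|_2^2\le q$ and $\ip\xi v\ge\|v\|_*$. If $v$ has at most $q$ nonzero entries, take $\xi=\mathrm{sign}(v)$. Otherwise take $\xi_i=\mathrm{sign}(v_i)\min\{1,|v_i|/t\}$, where $t>0$ is chosen so that $\|\xi\|_2^2=q$. For $v''=t\xi$ and $v'=v-v''$ we then have $\|v'\|_1=\ip\xi{v'}$ and $\sqrt q\|v''\|_2=\ip\xi{v''}$, as required.

Next partition $[N]$ into blocks. Each coordinate with $|\xi_i|>1/4$ forms its own block, and there are at most $16q$ of these. Group the other coordinates greedily into blocks $I$ with $\|\xi_I\|_2^2\le1/4$, all but one of which have $\|\xi_I\|_2^2\ge1/8$. There are at most $8q+1$ such blocks.

For uniform $c\in\{\pm1\}^N$, each block satisfies $\ip{c_I}{v_I}\ge\ip{\xi_I}{v_I}$ with probability at least $3/32$. For a block of the first kind the probability is at least $1/2$. For one of the second kind, $\ip{\xi_I}{v_I}\le\|v_I\|_2/2$. The variable $Y=\ip{c_I}{v_I}$ is symmetric with $\E Y^4\le3(\E Y^2)^2$, so the Paley--Zygmund inequality gives $\Pr[Y\ge\|v_I\|_2/2]\ge\frac12\cdot\frac{(3/4)^2}3=\frac3{32}$.

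By independence, the halfspace $\{c:\ip cv\ge\|v\|_*\}$ contains at least a fraction $\beta=(3/32)^{24q+1}$ of the cube. By Sauer's lemma, affine halfspaces cut out at most $2^{(N+1)^2}$ subsets of the cube. A union bound shows that $\lceil(N+1)^2/\beta\rceil$ random points meet all such subsets of measure at least $\beta$ with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
We use labels $\pm1$. Let $N=\lfloor\eta n\rfloor$ for the first statement and $N=n$ for the second. Set $q=\lceil2\ln(100Q)\rceil$, take $\cC$ from Lemma~\ref{lem:decoy}, and let
\[b=\left\lfloor\frac d{\log_2(3|\cC|)}\right\rfloor=\Omega\left(\frac d{\ln(nQ)}\right).\]
For a large enough $C$ we have $b\ge100$. Let $x_{ij}=(i,j)$, and let $\F_0$ consist of all functions $f$ whose columns $(f(i,j))_{i\in[N]}$ lie in $\cC$.

Choose $z$ and $\sigma\in\{\pm1\}^N$ uniformly and independently. Define $f^\pm(i,j)=\pm\sigma_iz_{ij}$ and $\F=\F_0\cup\{f^+,f^-\}$, with all functions mapping $\circ$ to $+1$. Since $|\F|\le(3|\cC|)^b\le2^d$, the VC-dimension is at most $d$. The non-special users and the users in $J=\{i:\sigma_i=1\}$ are truthful for $f^+$. The remaining users, at most $N$ of them, flip its labels and are truthful for $f^-$.

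In the ideal run, cut off after $Q$ calls, the oracle returns a best member of $\F_0$ under a fixed tie-breaking rule. This run is independent of $\sigma$, and Lemma~\ref{lem:table}(a) applies to it. The real oracle gives the same answer unless $f^+$ or $f^-$ is strictly better.

Fix $z$ and a query of the ideal run. Let $v_{ij}$ be the number of positive examples at $(i,j)$ minus the number of negative ones. Minimizing errors means maximizing the score $\sum_{ij}v_{ij}f(i,j)$. The scores of $f^\pm$ are $\pm\ip\sigma y$, where $y_i=\sum_jv_{ij}z_{ij}$. By the triangle inequality, sign invariance and Lemma~\ref{lem:decoy},
\[\|y\|_*\le\sum_{j=1}^b\|(v_{ij})_{i\in[N]}\|_*\le\max_{f\in\F_0}\sum_{ij}v_{ij}f(i,j).\]
By~\eqref{eq:tail}, the two oracles differ on this query with probability at most $2e^{-q/2}\le0.02/Q$.

Hence $\Pr[W]\le0.021$ in the real run. By Lemma~\ref{lem:table}(b), the expected number of calls to $J$ exceeds $bN/160=\Omega(Nd/\ln(nQ))$.
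\end{proof}

\section{Collaboration in Polynomial Time}\label{sec:crypto}
The lower bounds so far hide the class behind an oracle. We now give the learner a full description of it.

A \emph{generator} is a randomized polynomial-time algorithm that, on input $1^n$, outputs a description of a class of VC-dimension at most $d$, circuits that sample the examples of the $n$ users, and a truthful set $H$. Here $d=d(n)\ge n$ is a polynomial. A polynomial-time learner receives only the description of the class and access to the users, and it outputs circuits. It \emph{succeeds} if all users in $H$ get error below $0.1$ with probability at least $0.9$. This probability and the truthful cost are averaged over the generator, so the lower bounds below also apply to worst-case learners.

\begin{theorem}\label{thm:owf}
Suppose that one-way functions exist. Fix an integer $D\ge2$, a rational $\eta\in(0,1)$ and a polynomial $d(n)\ge n$. There is a generator with the following properties for $n=\lambda^D$.
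\begin{enumerate}
\item Every instance has two labeling functions, and $|H|\ge(1-\eta)n$.
\item Concepts can be evaluated in polynomial time. For all but a $2^{-\lambda}$ fraction of the descriptions, a fixed polynomial-time algorithm implements the consistency oracle on every dataset.
\item For every polynomial-time learner and all sufficiently large $\lambda$, if the learner succeeds then its truthful cost is $\Omega(dn^{1-1/D})$. This remains true if the exceptional descriptions are excluded.
\end{enumerate}
With only infinitely-often one-way functions, the third item holds for infinitely many $\lambda$.
\end{theorem}

\begin{theorem}\label{thm:converse}
Suppose that infinitely-often one-way functions do not exist. For every generator and every $\gamma>0$, some polynomial-time learner succeeds for all sufficiently large $n$ with truthful cost $O(dn^\gamma)$.
\end{theorem}

In the construction, the labels are pseudorandom, and each user's points carry one bit of an encoding of the seed. A few users with a common labeling function reveal the seed. A user with the other labeling function carries the opposite bit, so a random mix of the two kinds reveals nothing.

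\begin{proof}[Proof of Theorem~\ref{thm:owf}]
Let $N=\lfloor\eta n\rfloor$ and $b=\lfloor d/(4\lambda)\rfloor$. One-way functions yield a pseudorandom generator $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{N\times b}$~\cite{HILL}. In the infinitely-often case, each distinguisher fails on infinitely many $\lambda$.

\emph{The class.} The description consists of uniform vectors $\alpha_1,\ldots,\alpha_N\in\FF_2^\lambda$. The domain is $([N]\times\FF_2\times[b])\cup\{\circ\}$, and all concepts vanish at $\circ$. The class contains all such functions with at most $2\lambda b$ ones, together with
\[f_{K,\sigma}(i,c,j)=\Gamma(K)_{ij}\cdot\Ind{c=\ip{\alpha_i}K+\sigma},\qquad K\in\FF_2^\lambda,\ \sigma\in\FF_2.\]
On $4\lambda b+1$ points there are $2^{4\lambda b}$ patterns with more than $2\lambda b$ ones, but there are only $2^{\lambda+1}$ functions $f_{K,\sigma}$. The VC-dimension is thus at most $4\lambda b\le d$.

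\emph{The consistency algorithm.} Let $\rho=\lceil2\log_2N\rceil+1$. Call the description exceptional if some $2\lambda$ of the $\alpha_i$ are all orthogonal to $\rho$ linearly independent vectors. By a union bound, this has probability at most
\[N^{2\lambda}\cdot2^{\rho\lambda}\cdot2^{-2\rho\lambda}=(N^22^{-\rho})^\lambda\le2^{-\lambda}.\]

Given a dataset, let $T$ be its set of positive points. Return $\bot$ if $\circ\in T$ or some point has both labels. Otherwise, if $|T|\le2\lambda b$, return the indicator of $T$.

In the remaining case only some $f_{K,\sigma}$ can fit. Such a function has at most $b$ ones for each index $i$, so return $\bot$ unless $T$ contains $2\lambda$ points with distinct indices. Each of these points $(i,c,j)$ imposes the equation $\ip{\alpha_i}K=c+\sigma$. For a non-exceptional description and each $\sigma$, Gaussian elimination lists fewer than $2^\rho\le4N^2$ solutions. Test each on the dataset, and return one that fits, or $\bot$.

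\emph{The instance.} Choose $K$ and bits $c_1,\ldots,c_N$ uniformly and independently. Use the table instance with $x_{ij}=(i,c_i,j)$ and $z=\Gamma(K)$. Special user $i$ is labeled by $f_{K,\sigma_i}$, where $\sigma_i=c_i+\ip{\alpha_i}K$. The $\sigma_i$ are independent uniform bits. Let $H$ consist of the non-special users and $J=\{i:\sigma_i=0\}$. This proves the first two items.

\emph{The reduction.} Suppose that a learner succeeds with truthful cost at most $bN/160$. Given a table $z$, a distinguisher draws the $\alpha_i$ and $c_i$ itself, simulates the learner, and accepts if $W$ occurs. This takes polynomial time and requires neither $K$ nor $H$.

By Lemma~\ref{lem:table}, the distinguisher accepts $z=\Gamma(K)$ with probability at least $0.75$, and a uniform $z$ with probability at most $0.001$. If the learner's guarantee is conditional on a non-exceptional description, the first probability is still at least $0.75-2^{-\lambda}$. This contradicts the security of $\Gamma$. The truthful cost therefore exceeds $bN/160=\Omega(dn/\lambda)$.
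\end{proof}

For the converse we use the following form of a theorem of Impagliazzo and Luby~\cite{ILuby}; see also~\cite{HN}. Suppose that infinitely-often one-way functions do not exist. Let $F$ be a polynomial-time function of $1^n$ and a string $\omega$ of $\mathrm{poly}(n)$ uniform bits. For any polynomial $\pi$, there is a randomized polynomial-time algorithm $I$ such that $(\omega,F(\omega))$ and $(I(1^n,F(\omega)),F(\omega))$ are within statistical distance $1/\pi(n)$ for all large $n$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix an integer $D>2/\gamma$, on which hidden constants may depend, and let $\kappa=\lceil n^{1/D}\rceil$. The learner runs rounds $r=0,\ldots,D+1$ with group sizes $s_r=\kappa^{\max\{D-r,0\}}$. Note that $n\le s_0=O(n)$. Take $B$ as in Section~\ref{sec:upper} for $\eps=1/\kappa$ and $\delta=0.1$. Choose $m=O(\kappa d\ln n)$ satisfying (L1) and $m\ge s_0B$.

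In round $r$, the learner draws $\lceil6m/s_r\rceil+2B$ samples from each active user. Let $V$ be its entire view so far, and let $U_r$ be the set of active members of $H$, of size $u_r$. A slow rule could run the all-subsets variant of $\Cand$ on these samples. By Lemma~\ref{lem:cand} when $u_r\ge s_r$, and trivially otherwise, its classifiers satisfy
\[\E\sum_{i\in U_r}\err_i(g_i)\le\frac{\E u_r}\kappa+s_r-1.\]

We compete with this rule efficiently. Consider the experiment that runs the generator and the learner up to this point, and then picks $i\in[n]$ uniformly. If $i\in U_r$, it draws $(x,y)$ from $\O_i$ and outputs $F=(V,i,x)$. Otherwise it outputs $F=\bot$. By induction over the constant number of rounds, this takes polynomial time. Take an inverter with distance $1/(n\kappa)$. Define $\hat g_i(x)$ by inverting $(V,i,x)$ and reading off the label $y$ from the resulting coins. The inverter's own coins are drawn once and fixed in the circuit.

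Suppose that $y=1$ has probability $t$ given $F$. An exact conditional sample of the label errs with probability $2t(1-t)\le2\min\{t,1-t\}$, while any rule based on $F$ errs with probability at least $\min\{t,1-t\}$. Averaging over $F\ne\bot$, adding the inverter's error and multiplying by $n$ gives
\[\E\sum_{i\in U_r}\err_i(\hat g_i)\le2\left(\frac{\E u_r}\kappa+s_r-1\right)+\frac1\kappa.\]

The learner now applies the test of Algorithm~\ref{alg:main} with $\eps=\delta=0.1$, which takes $O(\ln n)$ samples per active user. By Markov's inequality, a truthful user survives with probability at most $14\,\err_i(\hat g_i)$. Thus
\[\E u_{r+1}=O\left(\frac{\E u_r+1}\kappa+s_r-1\right).\]
By induction, $\E u_r=O(\kappa s_r)$ for $r\le D$. It follows that $\E u_{D+1}=O(1)$ and $\E u_{D+2}=O(1/\kappa)$.

Together with~\eqref{eq:test}, this shows that with probability $1-o(1)$ every truthful user retires with an accurate classifier. Each round has truthful cost $O(\kappa s_r\cdot m/s_r)=O(\kappa^2d\ln n)=O(dn^\gamma)$.
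\end{proof}

Under a more specific assumption, the lower bound holds for a natural class. \emph{Learning parity with noise (LPN) over large fields}~\cite{IPS,BCGI} is the following assumption. Let $N$ and $b$ be polynomially bounded in $\lambda$, and let $w,\alpha_1,\ldots,\alpha_N$ be uniform in $\FF_{2^b}^\lambda$. Independently for each $i$, let $y_i$ equal $\ip{\alpha_i}w$ with probability $1/2$ and be uniform otherwise. Then $(\alpha_i,y_i)_{i\le N}$ is computationally indistinguishable from uniform.

\begin{proposition}\label{prop:parity}
Under this assumption, the $\Omega(dn^{1-1/D})$ bound on truthful cost in Theorem~\ref{thm:owf} holds for parities on $d$ bits, with at most $\eta n$ adversaries.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
Let $N=\lfloor\eta n\rfloor$ and $b=\lfloor d/\lambda\rfloor$. Fix a basis $\beta_1,\ldots,\beta_b$ of $\FF_{2^b}$ over $\FF_2$, and embed $\FF_{2^b}^\lambda$ linearly in $\FF_2^d$. Given $(\alpha_i,y_i)_{i\le N}$, simulate the table instance with $x_{ij}=\beta_j\alpha_i$, $z_{ij}=\mathrm{Tr}(\beta_jy_i)$ and $\circ=0$.

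In the LPN case, the noiseless users are labeled by the parity $x\mapsto\mathrm{Tr}\ip xw$. In the uniform case, $z$ is uniform and independent of the points, because the trace form is nondegenerate. By Lemma~\ref{lem:table}, the event $W$ distinguishes the two cases for any successful learner with truthful cost at most $bN/160$.
\end{proof}

\section{Discussion: When Is Efficient Collaboration Possible?}\label{sec:discussion}
Counting the adversaries' samples hides the computational barrier. Take $P=n\le d$ and $\eps=\delta=0.1$ in Theorem~\ref{thm:upper}. Since $\Ent(n,h)\le a\ln(en)$ and each adversary supplies $O(d)$ samples, the total cost is $O(d(\eta n+\ln n))$. The conjecture in~\cite{Qiao}, read literally, therefore fails at $\eta=n^{-1/2}$, for example. For constant $\eta$, the total overhead is linear for statistical reasons alone. The gap between $\ln n$ and $n/\ln n$ appears once we count what the truthful users pay, or once the outliers share a labeling function.

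Some questions remain. For vanishing $\eta$ and $n\le d=O(n)$, our bounds on the truthful overhead are $\Omega(\ln n+\eta n/\ln Q)$ and $O(\ln n+\eta n\ln(1/\eta)/\ln Q)$, and we have not closed this logarithmic gap. The class in Theorem~\ref{thm:owf} has an efficient consistency algorithm, but we do not claim that it has an efficient ERM; we prove hardness against ERM only in the oracle model. Finally, our results show that an efficient collaborative learner must exploit the structure of the class or of the data. It would be interesting to know whether halfspaces have enough structure for this.

\end{document}
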